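# A Dense Set of Phase Transitions in MAP Estimation of Hidden Markov Processes with Three or More States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the phase diagram of maximum a posteriori (MAP) sequence estimation for symmetric hidden Markov processes with any number $K$ of states. The problem is equivalent to finding the ground states of a Potts chain with coupling $J$ and random fields of strength $h$. For $K=2$ the first-order transitions are known to lie at the isolated points $J/h=\frac12,1,\frac32,\ldots$ We prove that for every $K\ge3$ they lie exactly at $J/h=\frac12,\frac23,\frac34,\ldots$ and at all rational $J/h\ge1$. Hence they are dense as soon as the channel error probability exceeds the switching probability of the source. The number of solutions is exponential exactly when $J/h\ge\frac12$, and its growth rate has a spike at each transition. For all but countably many sources, the error rate also jumps at every transition. Dense transitions do not require symmetry: for a slowly switching source with $K\ge3$, they occur with every positive finite channel that distinguishes the states.

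## 1 Introduction

A hidden Markov model (HMM) describes a Markov chain that is seen only through a noisy channel. The hidden sequence is commonly recovered by maximum a posteriori (MAP) estimation, carried out with the Viterbi algorithm [1]. The algorithm returns one sequence. It does not say how many other sequences are equally probable, or how the answer responds to a small change of the noise.

Allahverdyan and Galstyan [2] studied these questions for the binary symmetric HMM, which they mapped to an Ising chain with coupling $J$ and random fields $\pm h$. They found a unique solution for $h>2J$, exponentially many solutions at larger noise, and first-order transitions at $h=2J/m$ for $m=1,2,\ldots$ Between the transitions the estimate is stable. They proposed an extension to more states through the Potts model, and expected most of this picture to survive.

The later analyses of these transitions that we know of remain binary. They treat several observation channels, with a semi-analytical formula for the error rate [3], and active inference [4]. The ground-state energy of Ising chains with independent discrete disorder was computed in [5, 6].

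This paper finds all the transitions for every number $K$ of states. Put $\gamma=J/h$ and
$$
\Gamma_2=\Big\{\frac m2: m=1,2,\ldots\Big\},\qquad
\Gamma_K=\Big\{1-\frac1\ell:\ell=2,3,\ldots\Big\}\cup\big(\mathbb Q\cap[1,\infty)\big)\quad(K\ge3).\tag{1}
$$
The findings are as follows.

- First-order transitions occur exactly at $\gamma\in\Gamma_K$, and the jump is exponentially small in the denominator of $\gamma$. The threshold $\gamma=\frac12$ for exponentially many solutions is the same for all $K$ (Theorem 1). For $K\ge3$, therefore, no interval of noise values with $\gamma\ge1$ is free of transitions.
- The error rate itself jumps at every transition, for all but countably many sources (Theorem 2).
- For $K\ge3$ and a slowly switching source, the transitions are dense for an arbitrary positive channel with distinct rows (Theorem 3).

Some of the tools come from earlier work. Cutting a MAP path at observation patterns that force its value is the method of meeting times and barriers [7, 8], which gives the existence of limiting error rates [9]. The walls of [4, 10] play the same role. Foss, Konstantopoulos and Pyatkin [11] found all the kinks of a last-passage constant by combining such a decomposition with explicit finite configurations that have tied optimal paths. We follow that strategy, with constructions and obstructions specific to the Potts chain. Dense kinks are also known in first-passage percolation [12].

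Section 2 defines the characteristics of MAP estimation. Section 3 introduces the model and reduces it to finite words, which Section 4 analyzes. Section 5 states and proves the three theorems, and Section 6 discusses them.

## 2 MAP estimation: general description

Let $X$ be a stationary Markov chain on $K$ states and let $Y$ be its noisy observation. Given $\mathbf y=(y_1,\ldots,y_N)$, a MAP solution is a sequence $\hat{\mathbf x}$ that minimizes
$$H(\mathbf y,\mathbf x)=-\ln[\mathbf p(\mathbf y|\mathbf x)\,\mathbf p(\mathbf x)].$$
Let $\mathcal N(\mathbf y)$ be the number of solutions, and let $\langle\cdot\rangle$ denote the uniform average over them. Count switches and mismatches by
$$S(\mathbf x)=\#\{k:x_k\ne x_{k+1}\},\qquad M(\mathbf x,\mathbf y)=\#\{k:x_k\ne y_k\}.$$
We study four limits as $N\to\infty$:
$$
\sigma=\lim\frac{\langle S(\hat{\mathbf x})\rangle}N,\quad
d=\lim\frac{\langle M(\hat{\mathbf x},Y)\rangle}N,\quad
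P_e=\lim\frac{\langle M(\hat{\mathbf x},X)\rangle}N,\quad
\theta=\lim\frac{\ln\mathcal N(Y)}N.\tag{2}
$$
They are the switch density, the distance to the observations, the error rate and the entropy. For $K=2$, the second moment and the overlap of [2] are $1-2\sigma$ and $1-2d$.

The density $\sigma$ is conjugate to the cost of a switch, so we call a jump of $\sigma$ a *first-order transition*. In [2], sequences whose cost is within $o(N)$ of the minimum also count as solutions. Lemma 4 shows that this convention gives the same $\theta$.

## 3 Symmetric hidden Markov model with $K$ states

### 3.1 Definition

The source switches with probability $q$, to a uniformly chosen other state. The channel is memoryless and errs with probability $\epsilon$, also uniformly. We assume $0<q,\epsilon<(K-1)/K$. The letters $a,b,c$ always denote distinct states.

### 3.2 Mapping to the Potts model

Define $J,h>0$ by $e^{2J}=(K-1)(1-q)/q$ and $e^{2h}=(K-1)(1-\epsilon)/\epsilon$. Then
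$$
p(x|x')=\frac{e^{2J\delta_{xx'}}}{e^{2J}+K-1},\qquad
\pi(y|x)=\frac{e^{2h\delta_{xy}}}{e^{2h}+K-1}.\tag{3}
$$
Up to an additive constant, $H=2hE_\gamma$, where
$$E_\gamma=M(\mathbf x,\mathbf y)+\gamma S(\mathbf x),\qquad\gamma=J/h.$$
This is the energy of a ferromagnetic Potts chain in random fields. At fixed $q$, the ratio $\gamma$ increases from $0$ to $\infty$ with $\epsilon$, and it equals $1$ at $\epsilon=q$.

It is useful to separate the decoder from the data. For a characteristic $\Phi$ in (2), write $\Phi(\gamma;J,h)$ for its value when $E_\gamma$ is minimized and the data follow (3). Here $\gamma>0$, while $J$ and $h$ may be any real numbers. MAP estimation is the case $\gamma=J/h$.

### 3.3 Implementation of MAP

Fix an integer $B>2\gamma+1$. Call $k$ a *cut site* if $y_{k-B}=\cdots=y_{k+B}$.

**Lemma 1.** *If $k$ is a cut site and $x_k\ne y_k$, then $E_\gamma$ can be lowered by at least $1$ by changing $\mathbf x$ inside $[k-B,k+B]$.*

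*Proof.* Let $y_k=a$. If $\mathbf x$ avoids $a$ on the $B$ sites on one side of $k$, set those sites to $a$. This gains at least $B-2\gamma>1$. Otherwise $\mathbf x$ equals $a$ at a site on each side. Setting everything between these two sites to $a$ removes a mismatch and adds no switch. ∎

For a word $w=w_0\ldots w_n$ with $n\ge1$, put $|w|=n$. A *pinned path* is one with $x_0=w_0$ and $x_n=w_n$. Let $\mathcal E_w(\gamma)$ be the least energy of a pinned path, and let $G_\gamma(w)$ be the set of minimizers. The function $\mathcal E_w$ is concave and piecewise linear. Its slope drops at $\gamma$ by
$$D_\gamma(w)=\max_{G_\gamma(w)}S-\min_{G_\gamma(w)}S.$$
Let $G^-_\gamma(w)$ consist of the minimizers with the largest $S$, and $G^+_\gamma(w)$ of those with the smallest. These are the sets of minimizers just below and just above $\gamma$, respectively.

A *block* is the word from one cut site to the next. By Lemma 1, a global minimizer consists of independent choices of a pinned minimizer on each block, together with two end pieces.

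Extend $(X,Y)$ to all integer times. Let $A_w$ be the event that $w$ is a block starting at $0$, and put $\mu(w)=\Pr(A_w)$. If $A_w$ is nonempty, it prescribes exactly the letters $Y_{-B},\ldots,Y_{|w|+B}$.

Given $X$, the observations are independent, and each takes each value with probability at least $\eta=\min\pi(y|x)>0$. Thus $j$ disjoint windows of $2B+1$ sites are all nonconstant with probability at most $(1-\eta^{2B+1})^j$. It follows that
$$\sum_{|w|=n}\mu(w)\le Ce^{-\kappa n},\tag{4}$$
with constants $C,\kappa>0$ that are locally uniform in $(J,h)$.

Let $\rho(w;k,s)$ be the fraction of paths in $G_\gamma(w)$ with $x_k=s$.

**Lemma 2.** *(i) The limits (2) exist almost surely and are given by*
$$
\sigma=\sum_w\mu(w)\langle S\rangle_{G_\gamma(w)},\qquad
d=\sum_w\mu(w)\langle M\rangle_{G_\gamma(w)},\qquad
\theta=\sum_w\mu(w)\ln|G_\gamma(w)|,
$$
$$
1-P_e=\sum_w\sum_{k=1}^{|w|}\sum_s\rho(w;k,s)\Pr(A_w,X_k=s).\tag{5}
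$$

*(ii) Let $\Phi^\pm$ denote these series with $G^\pm_\gamma$ in place of $G_\gamma$. If $(\gamma',J',h')\to(\gamma,J,h)$ with $\pm(\gamma'-\gamma)>0$, then $\Phi(\gamma';J',h')\to\Phi^\pm(\gamma;J,h)$.*

*(iii) For fixed $\gamma$, the series $\Phi$ and $\Phi^\pm$ are analytic in $(J,h)\in\mathbb R^2$ and may be differentiated term by term.*

*Proof.* (i) A block contributes $O(|w|)$ to each numerator in (2), and this is integrable by (4). The window estimate and the Borel–Cantelli lemma show that, almost surely, all blocks and both end pieces have length $O(\ln N)$. Now apply the ergodic theorem to $(X,Y)$.

(ii) Each term converges, and (4) bounds the tails of the series uniformly.

(iii) The probability $\Pr(A_w,X_k=s)$ is $1/K$ times a sum of products of at most $2(|w|+2B+1)$ factors of the form (3). In a small complex neighborhood of a real point, each factor is holomorphic, and its modulus is at most $e^{\kappa/4}$ times its value at that point. The terms with $|w|=n$ then have total modulus $O(ne^{-\kappa n/2})$. So the series converge uniformly in that neighborhood. ∎

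The next lemma lets us work with arbitrary words instead of blocks.

**Lemma 3.** *For every word $w$ there are blocks $w^1,\ldots,w^j$, each with $\mu(w^i)\ge\eta^{|w|+4B+1}$, such that for all $\gamma<(B-1)/2$,*
$$\mathcal E_w(\gamma)=\sum_i\mathcal E_{w^i}(\gamma),\qquad|G_\gamma(w)|\le\prod_i|G_\gamma(w^i)|.$$

*Proof.* Repeating an end letter of a word does not change $\mathcal E$. Indeed, if the first two letters agree, replacing $x_1$ by $x_0$ increases neither $M$ nor $S$.

Form $\tilde w$ by adding $2B$ copies of the first letter of $w$ on the left, and $2B$ copies of its last letter on the right. The sites at distance $B$ from the ends of $\tilde w$ are cut sites, and every minimizer is constant beyond them. Hence the least energy on $\tilde w$ is $\mathcal E_w$, and each path of $G_\gamma(w)$ extends to a minimizer. Take the $w^i$ to be the blocks of $\tilde w$, which has $|w|+4B+1$ letters. ∎

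In general, the number of exact ground states need not determine the zero-temperature entropy [13]. In this model it does.

**Lemma 4.** *Let $\mathcal N_\delta$ count the sequences with $E_\gamma\le\min E_\gamma+\delta N$. Almost surely,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}N^{-1}\ln\mathcal N_\delta=\theta.$$

*Proof.* Clearly $\mathcal N_\delta\ge\mathcal N$. For the other direction, let $\mathbf x$ be counted by $\mathcal N_\delta$. The improvements of Lemma 1 add up over cut sites that are congruent modulo $2B+2$. So $\mathbf x$ differs from $\mathbf y$ on at most $(2B+2)\delta N$ cut sites.

Fix $n_0$ and call a block short if $|w|\le n_0$. Let $g>0$ be the least positive excess energy of a pinned path on a word with $|w|\le n_0$. At most $\delta N/g$ short blocks carry a pinned path that is not minimal. Hence $\mathbf x$ restricts to an element of $G_\gamma(w)$ on all but at most $C_0\delta N$ short blocks, where $C_0=4B+4+1/g$. Therefore
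$$\mathcal N_\delta\le\mathcal N\cdot K^{(n_0+1)C_0\delta N+N'}\sum_{i\le C_0\delta N}\binom Ni,$$
where $N'$ counts the sites outside short blocks. Also $\limsup N'/N\le\sum_{|w|>n_0}|w|\mu(w)$. Let $N\to\infty$, then $\delta\to0$, then $n_0\to\infty$. ∎

## 4 Recursion relation and critical words

Call $\gamma$ *critical* if $D_\gamma(w)>0$ for some word $w$. This section proves the following classification.

**Proposition 5.** *The set of critical values is $\Gamma_K$. Let $\gamma\in\Gamma_K$ have denominator $r$ in lowest terms. Then every word with $D_\gamma(w)>0$ has $|w|\ge r$, and some such word has $|w|\le10(\gamma+1)r$.*

Two minimizers with $S\ne S'$ satisfy $M-M'=\gamma(S'-S)$. So a critical $\gamma$ is rational and $r$ divides $S'-S$, which gives $r\le|w|$. The upper bound on $|w|$ can be read off from the three families of words below.

We use the Viterbi recursion in the following form. Among the paths $x_0,\ldots,x_{k+1}$ with $x_0=w_0$ and $x_{k+1}=s$, let $V_k(s)$ be the largest value of the score
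$$\#\{1\le i\le k:x_i=w_i\}-\gamma S.$$
Then $V_0(w_0)=0$, the other entries of $V_0$ equal $-\gamma$, and $\mathcal E_w=n-1-V_{n-1}(w_n)$. The vector $V_k$ is obtained from $V_{k-1}$ by the rule
$$
\text{add }1\text{ to }V(w_k),\quad\text{then replace each }V(s)\text{ by }\max\{V(s),\ \max_{s'}V(s')-\gamma\}.\tag{6}
$$
We call $\max V-\gamma$ the *floor*.

### 4.1 Two states

This case recovers the points found in [2]. For any $K$, the word $w=ab^ma$ has $\mathcal E_w=\min(m,2\gamma)$. So $m/2$ is critical.

For $K=2$, the difference $V(a)-V(b)$ starts at $\pm\gamma$, moves by $\pm1$, and is clipped to $[-\gamma,\gamma]$. It is always $\pm\gamma$ plus an integer. Each clipping decision therefore compares an integer with $0$ or with $2\gamma$. The decisions do not change while $\gamma$ stays strictly between consecutive multiples of $\frac12$, so every $\mathcal E_w$ is affine there.

### 4.2 The regime $\gamma<1$

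A *link* of $w$ is an interval $[i,j]$ with $i<j$ and $w_i=w_j$. A *packing* is a set of links with disjoint interiors. Let $\lambda(\nu)$ be the least total length of a packing of $\nu$ links, for those $\nu\ge0$ for which one exists. We claim that
$$\mathcal E_w(\gamma)=\gamma n+\min_\nu\big[(1-\gamma)\lambda(\nu)-\nu\big],\qquad0<\gamma<1.\tag{7}$$

Take a packing of $\nu$ links with total length $\lambda$. Let $\mathbf x$ equal the end letter on each link and equal $w$ elsewhere. Then $M\le\lambda-\nu$ and $S\le n-\lambda$, which gives "$\le$" in (7).

Conversely, the sites where a pinned path agrees with $w$ divide $[0,n]$ into $j$ intervals. Suppose $\nu$ of them are links, with total length $\lambda$. Then $M=n-j$, $S\ge j-\nu$ and $j-\nu\le n-\lambda$. Hence
$$E_\gamma\ge n-\nu-(1-\gamma)(j-\nu)\ge\gamma n+(1-\gamma)\lambda-\nu,\tag{8}$$
which completes the proof of (7).

**Lemma 6.** *The sequence $\lambda(\nu)$ is convex.*

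*Proof.* Call a link *minimal* if it contains no other link. A shortest packing uses only minimal links, since any other link could be shrunk.

Merge shortest packings of sizes $\nu-1$ and $\nu+1$, keeping repetitions, and list the links as $I_1,\ldots,I_{2\nu}$ in order of their left ends. By minimality the right ends are in order too. An interior point of both $I_i$ and $I_{i+2}$ would then be interior to $I_{i+1}$. This is impossible, because the links come from only two packings. So the odd-numbered links and the even-numbered links form two packings of size $\nu$. Hence $2\lambda(\nu)\le\lambda(\nu-1)+\lambda(\nu+1)$. ∎

At a kink of (7), two values of $\nu$ attain the minimum. By convexity, two consecutive values do. Thus $(1-\gamma)\ell=1$ for the integer $\ell=\lambda(\nu+1)-\lambda(\nu)$, and $\gamma=1-1/\ell$ with $\ell\ge2$.

All these values occur when $K\ge3$. The word $aba$ gives $\ell=2$. For $\ell\ge3$, put $j=\ell-2$ and let $w$ be the first $3j+1$ letters of
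$$abcacb\,abcacb\,\ldots$$
With three letters, a minimal link has length at most $3$. Inspecting one period shows that the minimal links are
$$[3i,3i+3]\quad(0\le i<j),\qquad[3i-1,3i+1]\quad(0<i<j).$$
They form a row of $2j-1$ intervals, alternately long and short, in which exactly the neighbors overlap. Hence $\lambda(\nu)=2\nu$ for $\nu<j$, $\lambda(j)=3j$, and no larger packing exists. At $1-\gamma=1/(j+2)$ the minimum in (7) is attained by $\nu=j-1$ and by $\nu=j$. These two terms have different slopes, so $1-1/\ell$ is critical.

### 4.3 The regime $\gamma\ge1$

Let $K\ge3$, and let $\gamma\ge1$ be rational with denominator $r$. We build a word on which the constant path $a$ ties with a path that alternates between $b$ and $c$.

Put $R=2r$ and $L=\lceil\gamma\rceil+1$. For $i\ge1$, let $z_i=b$ if $i$ is odd and $z_i=c$ if $i$ is even. Set $z_0=a$, and define
$$n_i=\lceil i\gamma\rceil-\lceil(i-1)\gamma\rceil,\qquad\delta_i=\lceil i\gamma\rceil-i\gamma\in[0,1),\qquad n_*=R\gamma-\lceil(R-2)\gamma\rceil.$$
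Both $n_i$ and $n_*=2\gamma-\delta_{R-2}$ are positive integers. The word is
$$w=a\;\prod_{i=1}^{R-2}\Big[z_i^{\,n_i}\,(a\,z_i)^L\Big]\;z_{R-1}^{\,n_*}\;a.$$
We show by induction that after the $i$-th bracket,
$$V(a)=iL,\qquad V(z_i)=iL+\delta_i,\qquad V(s)=iL+\delta_i-\gamma\quad\text{for all other }s.\tag{9}$$

This holds for $i=0$. Assume it for $i-1$, and subtract $(i-1)L$ from all entries. The run $z_i^{n_i}$ takes $V(z_i)$ from $\delta_{i-1}-\gamma$ to $\delta_{i-1}-\gamma+n_i=\delta_i$. During this run all entries stay below $1$. Since $\gamma\ge1$, the floor is negative, and $V(a)$ stays at $0$.

During $(az_i)^L$, the maximum is $V(a)$ or $V(z_i)$ after each letter. These two entries differ by at most $1\le\gamma$, so neither is raised to the floor. They end at $L$ and $L+\delta_i$. Every other entry started below $1\le L-\gamma$, so it ends at the floor. This proves (9).

Relative to $V(a)$, the last run takes $V(z_{R-1})$ to $\delta_{R-2}-\gamma+n_*=\gamma$. So $V(a)$ is still not raised, and the optimal score is $(R-2)L$.

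The constant path $a$ attains this score. Now consider the pinned path that equals $z_i$ on the $i$-th bracket and $z_{R-1}$ on the last run. It has $R$ switches, and its number of interior matches is
$$\sum_in_i+n_*+(R-2)L=R\gamma+(R-2)L.$$
So it is optimal as well, and $D_\gamma(w)\ge R$. This completes the proof of Proposition 5. ∎

## 5 MAP inference

We now return to $\gamma=J/h$ and regard the characteristics as functions of $(J,h)\in(0,\infty)^2$.

**Theorem 1.** *Let $K\ge2$, and let $\Gamma_K$ be given by (1).*

*(a) If $\gamma<\frac12$, the only MAP solution is $\mathbf y$, so $\theta=0$ and $P_e=\epsilon$. If $\gamma\ge\frac12$, then $\theta>0$. For $\gamma\ge1$ we have $\theta\le\ln(eK\gamma)/\gamma$.*

*(b) If $\gamma\notin\Gamma_K$, then $\sigma,d,\theta,P_e$ are continuous at $(J,h)$. They are analytic there if $\gamma$ lies outside the closure of $\Gamma_K$.*

*(c) If $\gamma\in\Gamma_K$, the limits $\Phi^-$ from smaller $J/h$ and $\Phi^+$ from larger $J/h$ satisfy*
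$$\Delta:=\sigma^--\sigma^+>0,\qquad d^+-d^-=\gamma\Delta,\qquad\theta>\max(\theta^-,\theta^+).$$

*(d) If $\gamma\in\Gamma_K$ has denominator $r$, then $e^{-Cr}\le\Delta\le Ce^{-r/C}$. The constant $C$ is uniform for $(J,h)$ in a compact set.*

*Proof.* (a) Changing one letter removes at most two switches. Hence
$$E_\gamma(\mathbf x)-E_\gamma(\mathbf y)\ge(1-2\gamma)M(\mathbf x,\mathbf y),$$
which settles $\gamma<\frac12$.

For $\gamma\ge\frac12$, take $w=abab$. The path $w$ costs $3\gamma\ge1+\gamma$, and every other pinned path has $M\ge1$ and $S\ge1$. So $aaab$ and $abbb$ are both minimizers. Lemmas 2 and 3 give $\theta>0$.

Comparison with a constant path shows that every solution has $S\le N/\gamma$. Therefore, for $0<\xi\le1$,
$$\mathcal N\le\sum_{\mathbf x}\xi^{S(\mathbf x)-N/\gamma}\le K\,\xi^{-N/\gamma}(1+K\xi)^N.$$
Taking $\xi=1/(K\gamma)$ gives the stated bound.

(b) By Proposition 5, $G^\pm_\gamma(w)=G_\gamma(w)$ for every $w$. Continuity follows from Lemma 2(ii) and (iii). On an open interval that misses $\Gamma_K$, no set $G_\gamma(w)$ changes. Lemma 2(iii) then gives analyticity.

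(c) By Lemma 2,
$$\Delta=\Delta(\gamma;J,h)=\sum_w\mu(w)D_\gamma(w).\tag{10}$$
Proposition 5 and Lemma 3 supply a block with $D_\gamma(w)\ge1$ and $\mu(w)\ge\eta^{10(\gamma+1)r+4B+1}$. So $\Delta>0$. On this block both $G_\gamma^\pm$ are proper subsets of $G_\gamma$, and on every other block they are subsets. Hence $\theta>\theta^\pm$. The formula for $d$ holds because $M+\gamma S$ is constant on $G_\gamma(w)$.

(d) The block just found gives the lower bound. For the upper bound, note that $D_\gamma(w)\le|w|$, and that $D_\gamma(w)=0$ when $|w|<r$. Now apply (4) to (10). ∎

When the law of the data is held fixed, the jumps account for all the variation of $\sigma$. Indeed, for $\gamma_1<\gamma_2$ outside $\Gamma_K$, summing the slope drops of each $\mathcal E_w$ with weights $\mu(w)$ gives
$$\sigma(\gamma_1;J,h)-\sigma(\gamma_2;J,h)=\sum_{\gamma\in\Gamma_K\cap(\gamma_1,\gamma_2)}\Delta(\gamma;J,h).$$

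### 5.1 The error rate

The jump of $P_e$ is a sum of terms that can have either sign. We must therefore rule out cancellation.

**Theorem 2.** *Let $K\ge2$. For all but countably many $q$, the error rate, as a function of $\epsilon$, is discontinuous exactly at the points where $J/h\in\Gamma_K$. At each of these points $P_e^+\ne P_e^-$.*

*Proof.* Fix $\gamma\in\Gamma_K$ and put $\Psi(h)=(P_e^+-P_e^-)(\gamma;\gamma h,h)$. By Lemma 2, $\Psi$ is analytic on the whole real line, and
$$\Psi(h)=\sum_{w,k,s}\big[\rho^-(w;k,s)-\rho^+(w;k,s)\big]\Pr(A_w,X_k=s),$$
where $\rho^\pm$ refers to $G_\gamma^\pm$.

Expand (3) at $h=0$ with $J=\gamma h$. To first order, the probability of $(\mathbf x,\mathbf y)$ on a finite window is the uniform one multiplied by
$$1+2h\sum_i\Big(\delta_{x_iy_i}-\frac1K\Big)+2\gamma h\sum_i\Big(\delta_{x_ix_{i+1}}-\frac1K\Big).$$
Sum over $\mathbf x$ with $x_k=s$. Every first-order term vanishes except the emission term at $k$. Writing $\mu_0$ for $\mu$ at $J=h=0$, we obtain
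$$\Pr(A_w,X_k=s)=\frac{\mu_0(w)}K\Big[1+2h\Big(\delta_{sw_k}-\frac1K\Big)\Big]+O(h^2).$$
We have $\sum_s(\rho^--\rho^+)=0$ for each $k$. The paths in $G^-_\gamma(w)$ have $\gamma D_\gamma(w)$ more matches than those in $G^+_\gamma(w)$, so $\sum_k(\rho^--\rho^+)(w;k,w_k)=\gamma D_\gamma(w)$. Termwise differentiation gives
$$\Psi'(0)=\frac{2\gamma}K\sum_w\mu_0(w)D_\gamma(w)>0.$$
Hence $\Psi$ has at most countably many zeros. Each positive zero determines one value of $q$ through $J=\gamma h$. Exclude these values for every $\gamma$ in the countable set $\Gamma_K$. Continuity away from $\Gamma_K$ is Theorem 1(b). ∎

### 5.2 The regime $\frac12<\gamma<\frac23$

In this regime the entropy can be written explicitly. Let $\alpha_j$ be the probability that $Y_0\ldots Y_j$ alternates between two distinct letters.

**Proposition 7.** *For $\frac12<\gamma<\frac23$, and for $\frac12<\gamma<1$ when $K=2$,*
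$$\theta=\sum_{i\ge1}(\alpha_{2i+1}-2\alpha_{2i+2}+\alpha_{2i+3})\ln(i+1).\tag{11}$$

*Proof.* Let $\frac12<\gamma<\frac23$. Equality in (8) forces a minimizer to be constant on its links, and forces its other intervals to have length $1$. So the minimizers are exactly the paths built from the optimal packings in (7).

A link lowers (7) if its length is $1$ or $2$, and raises it otherwise. An optimal packing uses only minimal links. It therefore contains all links of length $1$, together with a largest packing of links of the form $aba$ in each maximal alternating stretch.

A stretch with an even number of bonds has one largest packing. A stretch with $2i+1$ bonds has $i+1$ of them, and they give distinct paths. By inclusion–exclusion, maximal stretches with $j\ge1$ bonds have density $\alpha_j-2\alpha_{j+1}+\alpha_{j+2}$. This proves (11). For $K=2$, the sets $G_\gamma(w)$ do not change on $(\frac12,1)$. ∎

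For $K=2$ the multiplicity $i+1$ is known [4, 10]. Formula (11) corrects the value $\theta=\omega_2(\alpha_2)\ln2$ given for this regime in [2] (in the notation used there). As $J,h\to0$ at a fixed ratio, that value tends to $\frac1{12}\ln2\approx0.058$. Formula (11) tends to $\sum_i2^{-2i-3}\ln(i+1)\approx0.034$, which is at most $\frac1{18}\ln2$ because $\ln(i+1)\le i\ln2$. The conclusion of [2] that $\theta>0$ is unaffected.

### 5.3 Models without symmetry

Now let $\pi(y|s)>0$ be any channel with a finite output alphabet, such that the distributions $\pi(\cdot|s)$ are pairwise distinct. For a positive transition matrix $p$, define
$$p_t(s'|s)=p(s'|s)\,e^{-t(1-\delta_{ss'})}\,\frac{\phi_t(s')}{\zeta_t\,\phi_t(s)}.$$
Here $\zeta_t$ and $\phi_t$ are the Perron eigenvalue and right eigenvector of the matrix $p(s'|s)e^{-t(1-\delta_{ss'})}$. Passing from $p$ to $p_t$ multiplies the prior of $\mathbf x$ by $e^{-tS(\mathbf x)}$, apart from a constant and factors at the two ends. Let $\sigma(t)$ be the switch density of MAP estimation in the HMM $(p_t,\pi)$.

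**Theorem 3.** *Let $K\ge3$. For every such $\pi$ and every $\beta\ge1$ there is $q_0>0$ with the following property. If $q<q_0$ and all off-diagonal entries of $p$ lie in $[q/\beta,\beta q]$, then $\sigma(t)$ has a jump in every interval $(-\tau,0]$ with $\tau>0$.*

*In particular, suppose the source switches with probability $q$ from each state $s$, and then chooses $s'\ne s$ with fixed positive probabilities $g(s'|s)$. Then first-order transitions occur at a dense set of $q$ in some interval $(0,q_0)$.*

For $K=2$ the statement is false, by Theorem 1.

*Proof.* The second claim follows from the first. In that family $\phi_t$ is constant, so $p_t$ has the same form with $q$ replaced by $qe^{-t}/(1-q+qe^{-t})$. To prove the first claim, we may assume $\tau<1$ and $|t|\le1$.

*Step 1: four words.* For $\omega$ in the open positive orthant, put $\Lambda_s(\omega)=\sum_y\omega_y\ln\pi(y|s)$. By Gibbs' inequality, $\Lambda_s$ is the unique largest of these forms at $\omega=\pi(\cdot|s)$. So no form is a convex combination of two others, and any three agree only on a subspace of codimension two. Removing these finitely many subspaces leaves a connected set.

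Join two states if, at some point of this set, exactly their two forms are largest. This graph is connected, since otherwise the set would split into two disjoint, nonempty, relatively closed parts. As $K\ge3$, some state $a$ has two neighbors $b$ and $c$.

Put $f(s,y)=\ln\pi(y|s)+\ln p(s|s)$. For an output word $u$, put
$$F_s(u)=\sum_i[f(s,u_i)-f(a,u_i)].$$
For $z\in\{b,c\}$, take a point where exactly $\Lambda_a$ and $\Lambda_z$ are largest. Choose nearby rational points on the two sides of the hyperplane $\Lambda_a=\Lambda_z$, and use large integer multiples of them as letter counts. Since $\ln p(s|s)=O(q)$, this gives four words $u_z^\pm$, depending only on $\pi$, such that for small $q$,
$$F_z(u_z^+)\ge1,\qquad F_z(u_z^-)\le-1,\qquad F_s(u_z^\pm)\le-1\quad(s\ne a,z).\tag{12}$$

In this proof, put $\gamma=\ln(1/q)$. Define the *score* of a path as $\sum_k[f(x_k,y_k)-f(a,y_k)]$ minus the costs of its switches, where a switch from $s$ to $s'$ costs
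$$t+\ln\frac{p(s|s)}{p(s'|s)}=\gamma+O(1).$$
MAP estimation maximizes the score, up to terms at the two ends.

For each of the four words $u$, let $T_u(s,s')$ be the best gain across $u$ of a path that is in $s$ just before $u$ and in $s'$ at its last letter. There is $C=C(\pi,\beta)\ge1$ such that, for large $\gamma$, every switch cost is within $C$ of $\gamma$ and
$$|F_s(u)|\le C,\qquad T_u(s,s)=F_s(u),\qquad|T_u(s,s')+\gamma|\le C\quad(s\ne s').\tag{13}$$
We may also take $C$ so that every path with a switch gains at most $C-\gamma$ across $u$. Choose $q_0$ so small that all this holds and $\gamma>20C$.

*Step 2: cut sites.* Let $v=u_b^-$ and let $B>2(\gamma+C)$ be an integer. Across $v$, the constant path $a$ gains $0$ and every other path gains at most $-1$. A path that avoids $a$ at all word boundaries of $v^B$ is therefore improved by setting it to $a$ on $v^B$.

So an optimal path is in $a$ at some boundary in each half of $v^{2B}$, and it equals $a$ between these two boundaries. Take the midpoints of the occurrences of $v^{2B}$ as cut sites, with paths pinned to $a$ there. The proofs of (4), and of Lemma 2(i) and (ii) for $\sigma$, apply with $t$ as the parameter. They show that $\sigma(t)$ exists and that its jump at $t\in(-1,1)$ is $\sum_w\mu(w)D_t(w)$.

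It now suffices to find a word $W$ that begins and ends with $v^B$, and whose optimal score from $a$ to $a$ has a kink at some $t\in(-\tau,0]$. Indeed, in an occurrence of $v^BWv^B$ this score is a sum of optimal scores of blocks. One of those blocks then has $D_t>0$ and $\mu>0$.

*Step 3: construction of $W$.* Set $t=0$. At each word boundary, let $U(s)$ be the best score of a path that starts in $a$ and is now in $s$. Begin with $v^B$, which we call stage $0$. Then run $R$ stages with *targets* $b,c,b,c,\ldots$, each made of $L=\lceil2\gamma\rceil$ words. In a stage with target $z$, append $u_z^+$ if $U(z)<\gamma/2$, and append $u_z^-$ otherwise. Finish with $v^B$.

After every word,
$$U(a)=0,\qquad-\gamma-C\le U(s)\le\gamma/2+C.\tag{14}$$
The lower bound comes from switching out of $a$. The rest follows by induction. A change of state across a word leaves a score of at most $-\gamma/2+2C<0$. Without a change of state, (12) shows that the score can rise only in the target, and only from below $\gamma/2$.

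Within a stage, $U(z)$ grows by at least $1$ per word until it reaches $\gamma/2$. After that it stays at least $\gamma/2-C$. By (14), each of the stages $1,\ldots,R$ therefore ends with $U(z)\ge\gamma/2-C$. The next target can be entered from this one during the first word of its stage. Consequently,
$$U(z)\ge-\gamma/2-2C\quad\text{after each word of stages }2,\ldots,R,\tag{15}$$
where $z$ is the current target.

*Step 4: a path with many switches.* Let $Q$ be an optimal path to the target at the end of stage $R$. Its final score is positive. At each boundary, its score equals $U$ of its current state.

Suppose $Q$ has positive score after word $k$, which lies in a stage numbered at least $4$. Its state there is some $s\ne a$. Let $j\le k$ be the last word across which $Q$ changed state.

The words $j+1,\ldots,k$ cannot include a whole stage whose target differs from $s$. Otherwise $Q$ would lose at least $L>3\gamma/2+2C$ in that stage, contrary to (14). So $j$ lies at most two stages before $k$, and (15) applies from word $j$ on.

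The score after word $j$ is negative and later becomes positive. Hence some word among $j,\ldots,k$ has target $s$. Let $j'$ be the first one. By (15), the score after $j'$ is at least $-\gamma/2-2C$. The words strictly between $j$ and $j'$ lower the score, and $j'$ raises it by at most $C$. So the score after $j$ is at least $-\gamma/2-3C$. By (13), the score before $j$ is at least $\gamma/2-4C>0$.

We can thus repeat the argument with $j-1$ in place of $k$. Each repetition finds a new switch and moves back at most three stages. Hence $Q$ has at least $R/3-1$ switches.

Complete $Q$ by switching to $a$ in the first word of the final $v^B$ and staying there. Its score at $t=0$ is at least $-\gamma/2-2C\ge-\gamma$. Its score at $t=-\tau$ is therefore at least $-\gamma+\tau(R/3-1)$, which is positive for large $R$.

On the other hand, (14) shows that the constant path, with score $0$, is optimal at $t=0$, and hence for all $t\ge0$. The optimal score of $W$ is thus convex and piecewise linear, zero for $t\ge0$, and positive at $-\tau$. It has a kink in $(-\tau,0]$. ∎

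## 6 Discussion

Part of the binary picture of [2] holds for every $K$. MAP and maximum likelihood estimation agree for $h>2J$. The number of solutions is exponential from that point on, and the entropy tends to zero in the limit of maximal noise.

The isolation of the transition points does not carry over. With two states, paths that disagree on an interval must switch at the same places inside it, so their switch counts differ only at its ends. With a third state, one optimal path can stand still while another switches arbitrarily often without meeting it. In the symmetric model this produces infinitely many transitions accumulating at $\epsilon=q$, and a dense set beyond that point.

For $K\ge3$ and $\epsilon>q$, the recommendation of [2] to operate away from the transitions can thus be followed only approximately. Theorem 1(d) makes the approximation quantitative. In a compact range of parameters, only $O(\ln^2(1/\delta))$ ratios $J/h$ carry a jump of $\sigma$ larger than $\delta$, and they have denominators $O(\ln(1/\delta))$.

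Several questions remain open. We have not determined whether the exceptional set in Theorem 2 is empty, and we have no closed form for the individual jumps (10). Theorem 3 shows that the transitions are dense without symmetry, but it does not locate them. It also leaves open when the entropy of such a model is positive away from its transitions.
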